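\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumerate}
\usepackage{amsthm,amsmath,amsfonts,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks[3]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\proj}{\operatorname{Proj}}
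\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\hf}{\widehat f}
\newcommand{\hx}{\widehat{\mathbf{x}}}

\title{Optimal Dimension-Free Oracle Complexity for Near-Stationarity and Small-Radius Goldstein Stationarity in Nonsmooth Convex Optimization with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free oracle complexity of finding a point within distance $\delta$ of an $\epsilon$-stationary point of a convex $L$-Lipschitz function on a known closed convex set. Let $\Lambda=\min\{R,\Delta/\epsilon\}$, where $R$ bounds the initial distance to a minimizer and $\Delta$ bounds the initial objective-value gap. Suppose that $\epsilon/L$ and $\delta/\Lambda$ are below an absolute constant, and that the feasible set contains the ball of radius $\Lambda$ about the initial point, as it does in the unconstrained case. In sufficiently high dimension, the complexity is then
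\[
\Theta\bigl((L/\epsilon)^2\log^2(\Lambda/\delta)\bigr)
\]
for both deterministic and randomized algorithms. The upper bound is deterministic and holds on every closed convex set in every dimension. The same order is optimal for three constrained Goldstein criteria when $\delta\lesssim\Lambda(\epsilon/L)^{1+a}$ with $a>0$ fixed, subject to a step restriction for the fixed-step criterion. Thus the known $\Omega(\epsilon^{-2})$ lower bounds for convex objectives are not sharp at small radii. At a fixed small $\epsilon$, the best radius that $T$ calls can guarantee in all dimensions decays like $\exp(-\Theta(\sqrt T))$. A supplementary result treats Goldstein KKT points under a convex inequality with a Slater point.
\end{abstract}

\section{Introduction}\label{sec:intro}

For a Lipschitz convex function, the number of oracle calls needed to make the objective-value gap small is classical \cite{NY83}. This paper determines the number needed to reach approximate stationarity. We consider
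\begin{equation}\label{eq:problem}
\min_{\bx\in\cX}f(\bx),
\end{equation}
where $f:\RR^d\to\RR$ is convex and $L$-Lipschitz, and $\cX\subseteq\RR^d$ is a closed convex set known to the algorithm. Convexity does not make it possible to guarantee a small subgradient at the returned point itself \cite{KS22}, so stationarity is tested in a neighborhood of radius $\delta$. A feasible point $\bx$ is \emph{$(\delta,\epsilon)$-near-stationary} if some vector of norm at most $\epsilon$ belongs to
\begin{equation}\label{eq:union}
\bigcup_{\by\in\ball_\delta(\bx)\cap\cX}\bigl(\partial f(\by)+N_\cX(\by)\bigr).
\end{equation}
Up to constant factors, this says that a Moreau envelope has a small gradient at $\bx$ \cite{DD18}. The point is \emph{$(\delta,\epsilon)$-Goldstein stationary} in the sense of Ding and Yuan \cite{DY26c} if the convex hull of \eqref{eq:union} is within distance $\epsilon$ of the origin.

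For nonconvex objectives on products of well-rounded convex bodies, Ding and Yuan show that deterministic algorithms need $\exp(\Omega(d))$ calls to find a Goldstein stationary point. For convex objectives, they prove an $\Omega(\epsilon^{-2})$ lower bound in high dimension when $\delta\lesssim\epsilon$. That bound does not grow as $\delta$ decreases. It leaves open how the radius and the accuracy interact, and whether randomization still helps once the objective is convex.

Our main result answers both questions. Let $\Lambda=\min\{R,\Delta/\epsilon\}$, where $R$ bounds the distance from the initial point $\bc$ to a minimizer and $\Delta$ bounds the objective-value gap at $\bc$. Theorem~\ref{thm:upper} gives a deterministic algorithm that finds a near-stationary point with
\begin{equation}\label{eq:rate}
\mathcal O\left(\frac{L^2}{\epsilon^2}\log^2\Bigl(2+\frac{\Lambda}{\delta}\Bigr)\right)
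\end{equation}
value--subgradient calls, for $\epsilon\le L$ and on every closed convex set. Its output also satisfies the constrained Goldstein criteria of Ding and Yuan, of Buzaglo and Kornowski \cite{BK26}, and of Liu et al.\ \cite{LCLL24}. Theorem~\ref{thm:lower} shows that \eqref{eq:rate} is optimal for near-stationarity up to an absolute constant, provided that $\epsilon/L$ and $\delta/\Lambda$ are small, $\ball_\Lambda(\bc)\subseteq\cX$, and $d$ is large. The lower bound holds for arbitrary randomized algorithms using a local oracle.

For the three Goldstein criteria, the lower bound has $\Lambda\epsilon/(L\delta)$ in place of $\Lambda/\delta$ inside the logarithm, and the criterion of Liu et al.\ needs a bound on its projection step. The two bounds have the same order when $\delta\lesssim\Lambda(\epsilon/L)^{1+a}$ for a fixed $a>0$. With $L$ and $\Delta$ fixed, $\epsilon$ small, and $d$ large, the complexity of Goldstein stationarity is therefore $\Theta(\epsilon^{-2}\log^2(1/\delta))$ in two settings: on $\RR^d$ when $\delta\le\epsilon^a$, and on every closed convex set containing a ball of fixed radius about $\bc$ when $\delta\le\epsilon^{1+a}$. For larger radii, we do not determine the Goldstein complexity.

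The classical hard function $\max_t(x_t-b_t)$ shows why a new construction is needed. Once an algorithm has seen $\epsilon^{-2}$ of its pieces, it can move to a point at which they all attain the maximum. Their average slope is then a subgradient of norm $\epsilon$, however small $\delta$ may be. To prevent this, we include a piece with slope $\bw+\be_t$ for \emph{every} short nonnegative vector $\bw$ supported on the first $t-1$ coordinates. Its offset must meet two competing requirements. The piece must lie above any combination of earlier pieces with average slope $\bw$, and it must remain invisible until coordinate $t-1$ has been discovered. We obtain such offsets from one explicit convex function of the slope, defined by averaging over random partitions of the coordinates into intervals. The resulting separation is $\exp(-\mathcal O(\epsilon\sqrt T/L))$ after $T$ calls, which gives the squared logarithm.

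The upper bound repeatedly halves the error of an affine minorant with small slope. There are $J\approx\log(\Lambda/\delta)$ stages. If each stage may increase the norm of the slope by $\epsilon/J$, a subgradient method needs $J^2L^2/\epsilon^2$ calls per stage. However, the region that a stage must search is an ellipsoid with only one long axis. A small number of space dilations removes the effect of this axis and reduces the cost of a stage to $\mathcal O(JL^2/\epsilon^2)$.

\subsection{Related work}

Goldstein's subdifferential \cite{Goldstein} became a standard target for finite-time analysis with the work of Zhang et al.\ \cite{ZLJSJ20}. Without convexity, randomized algorithms use $\widetilde{\mathcal O}(\delta^{-1}\epsilon^{-3})$ calls \cite{ZLJSJ20,DDLPY22}, and Kornowski \cite{K26a} proves a lower bound of this order for zero-respecting algorithms in a range of parameters. Deterministic algorithms need exponentially many calls in the dimension \cite{K26b,DY26a,DY26c}. Algorithms for set constraints appear in \cite{LCLL24,BK26}, and algorithms for inequality constraints in \cite{GJ25}.

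Kornowski and Shamir \cite{KS22} study the convex case. They give separate lower bounds of orders $\epsilon^{-2}$ and $\log(1/\delta)$, and an upper bound that is polynomial in $1/\delta$. Ding and Yuan \cite[Theorems 3.1 and 5.1]{DY26c} extend the $\epsilon^{-2}$ bound, for deterministic algorithms, to prescribed set and functional constraints. We follow these two papers in adding a radial term to the hard function, and we use Ding and Yuan's estimates for normal vectors and multipliers. Revealing one coordinate per call, and hiding the coordinates by a resisting or random rotation, are standard techniques \cite{NY83,CDHS20}. The new ingredient in our lower bound is the family of pieces and offsets in Section~\ref{subsec:lower_proof}.

The closest algorithmic work is the recursive regularization of Allen-Zhu \cite{AZ18}, which repeatedly recenters a regularizer and builds on \cite{Nesterov12}. Davis and Drusvyatskiy \cite{DD18} apply it to Moreau envelopes of nonsmooth convex functions, and Foster et al.\ \cite{FSSSSW19} refine it for smooth stochastic problems. These analyses allow stochastic gradients and give $\epsilon^{-2}$ multiplied by the cube of a logarithm. Foster et al.\ also prove a lower bound with one logarithm, which relies on oracle noise. The staged structure of our algorithm comes from this line of work. Our contribution to the upper bound is the optimal exponent two, for an exact oracle. The subroutine combines subgradient steps with Shor's space dilation \cite{Shor85}; another combination of the two is given in \cite{RN23}, and certificates for cutting methods are studied in \cite{NOR10}.

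For smooth convex functions with exact gradients, the logarithm caused by regularization can be removed altogether \cite{KF21,LOZ23}. Theorem~\ref{thm:lower} shows that this is impossible in the nonsmooth case.

\subsection{Organization}

Section~\ref{sec:prelim} defines the stationarity measures and the oracle model. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} proves the lower bound and states the resulting optimal complexities. Section~\ref{sec:ineq} treats inequality constraints, and Section~\ref{sec:discussion} lists open questions. The appendices contain the cutting subroutine and the estimates for the offset function.

\section{Preliminaries and geometric background}\label{sec:prelim}

\subsection{Notation and stationarity measures}

\paragraph{Notation.}
Norms are Euclidean, and $\ball_r(\bx)$ is the closed ball of radius $r$ about $\bx$. We write $\partial$ for the convex subdifferential, and $N_\cX$, $\iota_\cX$, and $\proj_\cX$ for the normal cone, indicator function, and projection of $\cX$. For $\bw\in\RR^n$, the vector $\bw_{<t}$ keeps the coordinates with index less than $t$ and sets the others to zero; $\bw_{\ge t}$ and $\bw_{>t}$ are defined similarly. We put $u_+=\max\{u,0\}$. Constants in $\mathcal O$, $\Omega$, and $\Theta$ are absolute unless stated otherwise.

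\paragraph{Stationarity measures.}
For $\delta\ge0$, the Goldstein subdifferential is the compact set $\partial_\delta f(\bx)=\conv\bigcup_{\by\in\ball_\delta(\bx)}\partial f(\by)$.

\begin{definition}\label{def:measures}
For $\bx\in\cX$ and $\delta,\gamma>0$, let $V_\delta(\bx)$ be the set in \eqref{eq:union}, and define
\[
\begin{aligned}
D_\delta(\bx)&=\dist\bigl(\bzero,V_\delta(\bx)\bigr),&
S_\delta(\bx)&=\dist\bigl(\bzero,\conv V_\delta(\bx)\bigr),\\
\cR_\delta(\bx)&=\dist\bigl(\bzero,\partial_\delta f(\bx)+N_\cX(\bx)\bigr),\qquad&
M_{\gamma,\delta}(\bx)&=\min_{\bv\in\partial_\delta f(\bx)}\frac{\|\bx-\proj_\cX(\bx-\gamma\bv)\|}{\gamma}.
\end{aligned}
\]
\end{definition}

The measure $D_\delta$ expresses near-stationarity. The distance defining it is attained, because $\partial(f+\iota_\cX)=\partial f+N_\cX$ has a closed graph. The other three are the \emph{Goldstein measures} of \cite{DY26c}, \cite{BK26}, and \cite{LCLL24}, respectively. They satisfy
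\begin{equation}\label{eq:order}
S_\delta\le D_\delta,\qquad M_{\gamma,\delta}\le\cR_\delta.
\end{equation}
The second inequality holds because the projection is nonexpansive and $\bx=\proj_\cX(\bx+\gamma\bn)$ for $\bn\in N_\cX(\bx)$.

We use the following elementary form of the principles of Br{\o}ndsted--Rockafellar \cite{BR65} and Ekeland \cite{Ekeland74}.

\begin{lemma}[A nearby small subgradient]\label{lem:ekeland}
Let $F$ be closed and convex with $F(\bx)$ finite, and let $0\le s<t$. Suppose $F(\by)+s\|\by-\bx\|\ge F(\bx)-\omega$ for all $\by$. Then $F+t\|\cdot-\bx\|$ has a minimizer $\by$, and
\[
\|\by-\bx\|\le\frac{\omega}{t-s},\qquad \dist(\bzero,\partial F(\by))\le t.
\]
\end{lemma}
\begin{proof}
The function $F+t\|\cdot-\bx\|$ is at least $F(\bx)-\omega+(t-s)\|\cdot-\bx\|$ and equals $F(\bx)$ at $\bx$. This gives existence and the distance bound. The last assertion is the optimality condition at $\by$.
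\end{proof}

\subsection{Geometry of constraint sets}

The lower bound uses an interior ball to handle all four measures at once. Part (ii) below is the estimate of \cite[Proposition 2.8]{DY26c}.

\begin{lemma}[Nearby normal vectors]\label{lem:normals}
Suppose $\ball_r(\bc)\subseteq\cX$, $\bx\in\cX$, and $\delta\le r/2$. Let $C(\bx)$ be the convex cone generated by the cones $N_\cX(\by)$ with $\by\in\cX\cap\ball_{r/2}(\bx)$.
\begin{enumerate}[(i)]
\item If one of the four measures is at most $\epsilon$ at $\bx$, where $\gamma\epsilon\le r/2$ in the case of $M_{\gamma,\delta}$, then $\dist(\bzero,\partial_\delta f(\bx)+C(\bx))\le\epsilon$.
\item Every $\bn\in C(\bx)$ satisfies $\langle\bn,\bx-\bc\rangle\ge0$.
\item If $\|\bx-\bc\|<r/2$, then $C(\bx)=\{\bzero\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $D_\delta$, $S_\delta$, and $\cR_\delta$, part (i) follows from an inclusion of sets. For $M_{\gamma,\delta}$, let $\bv$ attain the minimum and put $\bp=\proj_\cX(\bx-\gamma\bv)$. Then $\|\bx-\bp\|\le\gamma\epsilon\le r/2$ and $(\bx-\bp)/\gamma\in\bv+N_\cX(\bp)$.

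Testing $\bn\in N_\cX(\by)$ against $\ball_r(\bc)$ gives $\langle\bn,\by-\bc\rangle\ge r\|\bn\|$, which implies (ii). In (iii), all the points $\by$ are interior.
\end{proof}

\subsection{Algorithms and oracle complexity}

Fix $\bc\in\cX$, $L>0$, and $\Delta,R\in(0,\infty]$, not both infinite. Let $\mathcal C_\cX(L,\Delta,R;\bc)$ consist of the convex $L$-Lipschitz functions $f:\RR^d\to\RR$ such that $f(\bc)-\inf_\cX f\le\Delta$ and \eqref{eq:problem} has a solution in $\ball_R(\bc)$. A condition with an infinite parameter is omitted. Put
\begin{equation}\label{eq:Lambda}
\Lambda=\min\{R,\Delta/\epsilon\}.
\end{equation}

We use the local oracle of \cite{DY26c}. A call at any point returns a function that agrees with $f$ near that point, and the algorithm's behavior may depend only on this local information. The algorithm knows $\cX$ and all the parameters, and its output need not have been queried. Only objective-oracle calls are counted. In particular, convex subproblems that involve only $\cX$ and earlier responses may be solved exactly at no cost. Our algorithm uses just the value and one arbitrary subgradient from each response.

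For a given measure, the \emph{deterministic complexity} is the least $T$ such that a deterministic algorithm returns, within $T$ calls and for every $f$ in the class, a feasible point at which the measure is at most $\epsilon$. The \emph{randomized complexity} requires success with probability at least $1/2$ for every $f$.

\section{Complexity upper bound under set constraints}\label{sec:upper}

\subsection{The upper bound}

\begin{theorem}[Deterministic upper bound]\label{thm:upper}
Let $\cX$ be closed and convex, and let $\bc\in\cX$, $0<\epsilon\le L$, and $\delta>0$. There is a deterministic algorithm that, for every $f\in\mathcal C_\cX(L,\Delta,R;\bc)$, makes
\[
\mathcal O\left(\frac{L^2}{\epsilon^2}\log^2\Bigl(2+\frac{\Lambda}{\delta}\Bigr)\right)
\]
value--subgradient calls, all at feasible points, and returns $\hx\in\cX$ with $D_\delta(\hx)\le\epsilon$ and $\cR_\delta(\hx)\le\epsilon$. By \eqref{eq:order}, all four measures are at most $\epsilon$ at $\hx$, for every $\gamma>0$.
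\end{theorem}

\subsection{Proof of the upper bound}

If the calls so far were made at points $\bp_i$ and returned subgradients $\bv_i$, the \emph{model} is
\[
\hf(\by)=\max_i\{f(\bp_i)+\langle\bv_i,\by-\bp_i\rangle\}.
\]
It satisfies $\hf\le f$ and can only increase when calls are added. A queried point $\bx\in\cX$ is \emph{$(s,\omega)$-certified} if
\begin{equation}\label{eq:certified}
\hf(\by)+s\|\by-\bx\|\ge f(\bx)-\omega\qquad(\by\in\cX).
\end{equation}

The following subroutine is proved in Appendix~\ref{app:cutting}. Its cost depends on the longest axis of the search region only through an additive logarithmic term.

\begin{lemma}[Minimization over an ellipsoid with one long axis]\label{lem:cutting}
Let $\bx\in\cX$, $0\le s\le L$, $\zeta,b>0$, and $K\ge1$. Let $\mathcal E=\bz+P^{1/2}\ball_1(\bzero)$, where $P$ is positive definite, its largest eigenvalue is at most $Kb^2$, and its other eigenvalues are at most $b^2$. Using $\mathcal O(L^2b^2/\zeta^2+\log^2(2K))$ calls at feasible points, a deterministic procedure finds a queried point $\bx'$ such that the updated model satisfies
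\begin{equation}\label{eq:cutting}
\hf(\by)+s\|\by-\bx\|\ge f(\bx')+s\|\bx'-\bx\|-\zeta\qquad(\by\in\cX\cap\mathcal E).
\end{equation}
\end{lemma}

\begin{lemma}[Initial certificate]\label{lem:initial}
An $(\epsilon/8,5\Lambda\epsilon)$-certified point can be found with $\mathcal O(L^2/\epsilon^2)$ calls.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cutting} at the point $\bc$ with $s=\epsilon/16$, $\zeta=\Lambda\epsilon$, $\mathcal E=\ball_{49\Lambda}(\bc)$, and $K=1$. Denote the resulting point by $\bx$. Put $\psi=\hf+s\|\cdot-\bc\|$ and $\phi=f(\bx)+s\|\bx-\bc\|$, so that $\psi\ge\phi-\Lambda\epsilon$ on $\cX\cap\mathcal E$.

There is $\bz\in\cX\cap\ball_\Lambda(\bc)$ with $f(\bz)\le\inf_\cX f+\Lambda\epsilon$: take a minimizer if $\Lambda=R$, and take $\bc$ otherwise. Then
\[
\phi-\Lambda\epsilon\le\psi(\bz)\le f(\bz)+s\Lambda\le f(\bx)+2\Lambda\epsilon\le\phi+2\Lambda\epsilon.
\]
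In particular, $s\|\bx-\bc\|\le3\Lambda\epsilon$, and hence $s\|\bx-\bz\|\le4\Lambda\epsilon$.

Suppose $\by\in\cX$ and $\|\by-\bz\|>48\Lambda$. The point $\by'\in[\bz,\by]$ at distance $48\Lambda$ from $\bz$ lies in $\cX\cap\mathcal E$. Convexity gives
\[
\psi(\by)\ge\psi(\by')+\frac{\psi(\by')-\psi(\bz)}{48\Lambda}\|\by-\by'\|
\ge\phi-\Lambda\epsilon-s\|\by-\bz\|.
\]
The final lower bound also holds for the remaining $\by\in\cX$, since they lie in $\mathcal E$. By the triangle inequality,
\[
\hf(\by)+2s\|\by-\bx\|\ge f(\bx)-\Lambda\epsilon-s\|\bx-\bz\|\ge f(\bx)-5\Lambda\epsilon\qquad(\by\in\cX).\qedhere
\]
\end{proof}

\begin{lemma}[Halving the error]\label{lem:halving}
Let $\omega>0$ and $0\le s<t\le L$. Given an $(s,\omega)$-certified point, a $(t,\omega/2)$-certified point can be found with $\mathcal O\bigl(L^2/(t^2-s^2)\bigr)$ calls.
\end{lemma}
\begin{proof}
Let $\bx$ be the given point. By \eqref{eq:certified}, the convex function $\hf+\iota_\cX-f(\bx)+\omega$ dominates the finite concave function $-s\|\cdot-\bx\|$. An affine function lies between them. Its slope $\bv$ has norm at most $s$, and its value at $\bx$ is nonnegative. Therefore
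\begin{equation}\label{eq:minorant}
\hf(\by)\ge f(\bx)-\omega+\langle\bv,\by-\bx\rangle\qquad(\by\in\cX).
\end{equation}
Finding $\bv$ requires no oracle call.

Put $\sigma=t^2-\|\bv\|^2\ge t^2-s^2$ and $H=t^2I-\bv\bv^\top$. Then $H\bv=\sigma\bv$ and $H^{-1}=t^{-2}(I+\bv\bv^\top/\sigma)$. If $\bu=\by-\bx$ satisfies $t\|\bu\|\le\omega-\langle\bv,\bu\rangle$, squaring and completing the square gives
\[
\Bigl(\bu+\frac{\omega}{\sigma}\bv\Bigr)^{\!\top}H\Bigl(\bu+\frac{\omega}{\sigma}\bv\Bigr)\le\frac{\omega^2t^2}{\sigma}.
\]
Thus $\by$ belongs to the ellipsoid $\mathcal E$ with center $\bx-\omega\bv/\sigma$ and matrix
\[
P=\frac{\omega^2}{\sigma}\Bigl(I+\frac{\bv\bv^\top}{\sigma}\Bigr).
\]
Consequently, \eqref{eq:minorant} gives $\hf(\by)+t\|\by-\bx\|\ge f(\bx)$ for every $\by\in\cX\setminus\mathcal E$.

Apply Lemma~\ref{lem:cutting} to $\mathcal E$ with penalty coefficient $t$ and with $\zeta=\omega/2$, $b^2=\omega^2/\sigma$, and $K=t^2/\sigma$. Since $1\le K\le L^2/\sigma$, this takes $\mathcal O(L^2/\sigma)$ calls. Let $\bx^+$ be whichever of $\bx$ and $\bx'$ has the smaller value of $f+t\|\cdot-\bx\|$. Combining the estimates inside and outside $\mathcal E$ yields
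\[
\hf(\by)+t\|\by-\bx\|\ge f(\bx^+)+t\|\bx^+-\bx\|-\omega/2\qquad(\by\in\cX).
\]
Since $\|\by-\bx^+\|\ge\|\by-\bx\|-\|\bx^+-\bx\|$, the point $\bx^+$ is $(t,\omega/2)$-certified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
J=\bigl\lceil\log_2\bigl(60\max\{1,\Lambda/\delta\}\bigr)\bigr\rceil,\qquad
s_j=\frac{\epsilon}{8}\sqrt{1+\frac{3j}{J}}\quad(0\le j\le J).
\]
Start with Lemma~\ref{lem:initial}, and apply Lemma~\ref{lem:halving} with $(s,t)=(s_{j-1},s_j)$ for $j=1,\ldots,J$. Each stage costs $\mathcal O(JL^2/\epsilon^2)$ calls, so the total is as stated. The final point $\bx$ is $(\epsilon/4,\omega)$-certified with $\omega\le\delta\epsilon/12$.

Return a minimizer $\hx$ of $\hf+\frac\epsilon2\|\cdot-\bx\|$ over $\cX$. Lemma~\ref{lem:ekeland}, applied to $\hf+\iota_\cX$, gives
\[
\|\hx-\bx\|\le4\omega/\epsilon,\qquad
\|\ba+\bn\|\le\epsilon/2\quad\text{for some }\ba\in\partial\hf(\hx),\ \bn\in N_\cX(\hx).
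\]
The same lemma applies to $f+\iota_\cX$, because $f\ge\hf$. It gives a point within $4\omega/\epsilon$ of $\bx$ at which $f+\iota_\cX$ has a subgradient of norm at most $\epsilon/2$. Hence $D_\delta(\hx)\le\epsilon$.

Since $\langle\bn,\bx-\hx\rangle\le0$, we have $\langle\ba,\bx-\hx\rangle\ge-\frac\epsilon2\|\bx-\hx\|\ge-2\omega$. Also $\hf(\hx)\ge f(\bx)-2\omega$ by \eqref{eq:certified}. Thus, for all $\by\in\RR^d$,
\[
f(\by)\ge\hf(\hx)+\langle\ba,\by-\hx\rangle\ge f(\bx)+\langle\ba,\by-\bx\rangle-4\omega.
\]
Apply Lemma~\ref{lem:ekeland} to $f-\langle\ba,\cdot\rangle$ with $s=0$ and $t=\epsilon/2$. There are $\by$ and $\bv\in\partial f(\by)$ with $\|\by-\bx\|\le8\omega/\epsilon$ and $\|\bv-\ba\|\le\epsilon/2$. Then $\|\by-\hx\|\le12\omega/\epsilon\le\delta$ and $\|\bv+\bn\|\le\epsilon$, so $\cR_\delta(\hx)\le\epsilon$.
\end{proof}

\section{Mat ching oracle complexity lower bounds}\label{sec:lower}

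\subsection{Lower bounds and consequences}

Assume $\ball_r(\bc)\subseteq\cX$, and put $\Lambda_r=\min\{\Lambda,r\}$. Define
\begin{equation}\label{eq:B}
B=\frac{\Lambda_r}{\delta}\quad\text{for }D_\delta,
\qquad\qquad
B=\frac{\Lambda_r\,\epsilon}{L\delta}\quad\text{for }S_\delta,\ \cR_\delta,\ M_{\gamma,\delta}.
\end{equation}
Throughout this section, the step in $M_{\gamma,\delta}$ satisfies $\gamma\epsilon\le r/2$. When $\cX=\RR^d$, the radius $r$ may be arbitrarily large.

\begin{theorem}[Squared-logarithmic lower bound]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\cX$ be a closed convex set containing $\ball_r(\bc)$, and fix one of the four measures. Suppose $0<\epsilon\le L/320$ and $B\ge C_0$, and put
\[
T=\left\lfloor c_0\frac{L^2}{\epsilon^2}\log^2B\right\rfloor.
\]
Call a run successful if it returns, within $T$ local-oracle calls, a feasible point at which the measure is at most $\epsilon$.
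\begin{enumerate}[(i)]
\item If $d\ge4T+1$, every deterministic algorithm is unsuccessful on some $f\in\mathcal C_\cX(L,\Delta,R;\bc)$.
\item If $d\ge(LB/\epsilon)^{C_0}$, every randomized algorithm has success probability at most $1/4$ on some $f\in\mathcal C_\cX(L,\Delta,R;\bc)$.
\end{enumerate}
In both cases, $f$ attains its minimum over $\RR^d$ in the interior of $\cX$.
\end{theorem}

In the next two corollaries, ``complexity'' means either the deterministic or the randomized complexity, in dimensions large enough for the corresponding part of Theorem~\ref{thm:lower}.

\begin{corollary}[Optimal complexity]\label{cor:optimal}
Fix $a>0$ and let $0<\epsilon\le L/320$.
\begin{enumerate}[(i)]
\item If $r\ge\Lambda$ and $\Lambda/\delta\ge C_0$, the complexity for $D_\delta$ is $\Theta\bigl((L/\epsilon)^2\log^2(\Lambda/\delta)\bigr)$.
\item If $r\ge\Lambda$ and $\Lambda\epsilon/(L\delta)\ge\max\{C_0,(L/\epsilon)^a\}$, each Goldstein measure has complexity of the same order, with constants depending only on $a$.
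\item Fix finite $L,\Delta,r$, and let $R=\infty$. For all sufficiently small $\epsilon$ and all $\delta\le\epsilon^{1+a}$, each of the four measures has complexity $\Theta(\epsilon^{-2}\log^2(1/\delta))$ on every closed convex $\cX\supseteq\ball_r(\bc)$. The constants depend only on $a,L,\Delta,r$. For $\cX=\RR^d$, the condition $\delta\le\epsilon^a$ suffices.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. In (ii), $B\le\Lambda/\delta\le B^{1+1/a}$. In (iii), both $B$ and $\Lambda/\delta$ lie between fixed positive powers of $1/\delta$. For $\cX=\RR^d$, apply the lower bound with an interior radius of at least $\Lambda=\Delta/\epsilon$.
\end{proof}

The same bounds settle two other standard targets. The first is the usual stopping condition of bundle methods. For the second, let $F_\mu(\bx)=\min_{\by\in\cX}\{f(\by)+\|\by-\bx\|^2/(2\mu)\}$ be the Moreau envelope.

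\begin{corollary}[Approximate subgradients and Moreau envelopes]\label{cor:moreau}
Suppose $r\ge\Lambda$, $0<\epsilon\le L/640$, and $\omega,\mu>0$.
\begin{enumerate}[(i)]
\item If $\Lambda\epsilon/\omega\ge2C_0$, the complexity of finding $\bx\in\cX$ such that
\[
f(\by)\ge f(\bx)-\epsilon\|\by-\bx\|-\omega\qquad(\by\in\cX)
\]
is $\Theta\bigl((L/\epsilon)^2\log^2(\Lambda\epsilon/\omega)\bigr)$.
\item If $\Lambda/(\mu\epsilon)\ge C_0$, the complexity of finding $\bx\in\cX$ with $\|\nabla F_\mu(\bx)\|\le\epsilon$ is $\Theta\bigl((L/\epsilon)^2\log^2(\Lambda/(\mu\epsilon))\bigr)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Changing $\epsilon$ by a constant factor changes $\Lambda$ by at most that factor. For (i), the certified point in the proof of Theorem~\ref{thm:upper}, with $\delta=12\omega/\epsilon$, gives the upper bound. Conversely, any valid $\bx$ has $D_{\omega/\epsilon}(\bx)\le2\epsilon$ by Lemma~\ref{lem:ekeland}.

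For (ii), $\|\nabla F_\mu(\bx)\|\le\epsilon$ implies $D_{\mu\epsilon}(\bx)\le\epsilon$, using the proximal point. In the other direction, $\nabla F_\mu$ is $1/\mu$-Lipschitz, and $\nabla F_\mu(\by+\mu\bv)=\bv$ for $\bv\in\partial(f+\iota_\cX)(\by)$. Hence $\|\nabla F_\mu(\bx)\|\le2D_\delta(\bx)+\delta/\mu$. Apply Theorem~\ref{thm:upper} with accuracy $\epsilon/3$ and radius $\mu\epsilon/3$.
\end{proof}

\subsection{Proof of the lower bound}\label{subsec:lower_proof}

The construction is first given in normalized units. Fix $0<\theta\le1/8$ and an integer $T\ge\theta^{-2}$. Set
\begin{equation}\label{eq:parameters}
n=3T,\qquad k=\theta\sqrt T\ge1,\qquad q=\frac kT,\qquad
\Gamma=\frac{\exp(-2310k)}{36},\qquad \nu=\frac{\Gamma}{4T}.
\end{equation}
Then $1/T\le q\le1/64$ and $\theta^2/q=k$.

\paragraph{The offset function.}
For $\bw\in\RR^n_+$ and $1\le t\le n$, define
\begin{equation}\label{eq:Z}
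Z_t(\bw)=\sum_{j=1}^t\ \sum_{0=t_0<t_1<\cdots<t_j=t}
\Bigl(\frac q9\Bigr)^{j}(1-q)^{t-j}
\prod_{l=1}^j\Bigl(1-\sum_{t_{l-1}<i\le t_l}w_i\Bigr)_+^2,
\end{equation}
and put $E(\bw)=\sum_{t=1}^nZ_t(\bw)$. Each $Z_t$ is continuous and nonnegative, and depends only on $w_1,\ldots,w_t$. It vanishes if one of these coordinates equals $1$. Therefore
\begin{equation}\label{eq:stop}
E(\bw_{<t}+\be_t)=\sum_{s<t}Z_s(\bw).
\end{equation}
One may view $E(\bw)$ as a cost accumulated along the coordinates. A unit coordinate stops the accumulation. The next lemma, proved in Appendix~\ref{app:offset}, shows that a short vector cannot stop it, and that the total cost is convex. The individual products in \eqref{eq:Z} need not be convex.

\begin{lemma}[Properties of the offset function]\label{lem:offset}
\leavevmode
\begin{enumerate}[(i)]
\item The function $E$ is convex on $\RR^n_+$, and $0\le E\le1/8$.
\item If $\bw\in\RR^n_+$ and $\|\bw\|\le\theta$, then $Z_t(\bw)\ge\Gamma/T$ for every $t\le n$.
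\end{enumerate}
\end{lemma}

\paragraph{The affine pieces.}
Define the compact sets of slopes
\[
\cA_t=\{\bw_{<s}+\be_s\mid 1\le s\le t,\ \bw\in\RR^n_+,\ \|\bw\|\le\theta\}
\]
and the functions
\begin{equation}\label{eq:h}
h_t(\bz)=\max_{\ba\in\cA_t}\{\langle\ba,\bz\rangle-E(\ba)\},\qquad h=h_n.
\end{equation}
They are convex and $2$-Lipschitz, and $h_t$ depends only on $z_1,\ldots,z_t$. The subdifferential $\partial h(\bz)$ is the convex hull of the maximizing slopes. By Lemma~\ref{lem:offset}(i) and $E(\be_1)=0$,
\begin{equation}\label{eq:h_bounds}
h(\bzero)=0,\qquad \max_tz_t-\tfrac18\le h(\bz)\le2\|\bz\|.
\end{equation}

\begin{lemma}[At most one coordinate is revealed]\label{lem:chain}
If $\|\bz_{\ge t}\|\le\nu$, then $h=h_t$ on a neighborhood of $\bz$.
\end{lemma}
\begin{proof}
Take $\ba=\bw_{<s}+\be_s\in\cA_n$ with $s>t$, and put $\ba'=\bw_{<t}+\be_t\in\cA_t$. By \eqref{eq:stop} and Lemma~\ref{lem:offset}(ii),
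\[
E(\ba)-E(\ba')\ge Z_t(\bw)\ge4\nu.
\]
The vector $\ba-\ba'$ has norm at most $2$ and is supported on the coordinates $t,\ldots,n$. Hence the piece with slope $\ba'$ dominates the piece with slope $\ba$ on the open set $\{\bz'\mid\|\bz'_{\ge t}\|<2\nu\}$.
\end{proof}

\begin{lemma}[Every short slope is dominated]\label{lem:cover}
For every $\bz\in\RR^n$ and every $\bw\in\RR^n_+$ with $\|\bw\|\le\theta$,
\[
h(\bz)\ge\langle\bw,\bz\rangle-E(\bw)+\Gamma-2\theta\|\bz_{>T}\|.
\]
\end{lemma}
\begin{proof}
Put $\tau=\|\bz_{>T}\|$. Some index $t\in\{T+1,\ldots,2T\}$ has $z_t\ge-\tau/\sqrt T\ge-\theta\tau$. For $\ba=\bw_{<t}+\be_t\in\cA_n$,
\[
\langle\ba,\bz\rangle=\langle\bw,\bz\rangle-\langle\bw_{\ge t},\bz\rangle+z_t\ge\langle\bw,\bz\rangle-2\theta\tau.
\]
Moreover, \eqref{eq:stop} and Lemma~\ref{lem:offset}(ii) give $E(\bw)-E(\ba)\ge\sum_{s=2T+1}^{3T}Z_s(\bw)\ge\Gamma$.
\end{proof}

\paragraph{The normalized objective.}
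Put $\alpha=\theta/10$ and $\rho=1/\alpha$. For a matrix $U\in\RR^{n\times d}$ with orthonormal rows $\bu_1,\ldots,\bu_n$, define
\begin{equation}\label{eq:fU}
f_U(\bx)=\max\{h(U\bx),\ 4\|\bx\|-\rho\}.
\end{equation}
This function is convex and $4$-Lipschitz. It vanishes at the origin and is nonnegative outside $\ball_{\rho/4}(\bzero)$, so it has a global minimizer in that ball. On the same ball, \eqref{eq:h_bounds} gives $f_U\ge-\rho/(4\sqrt n)-1/8$. Since $\rho/\sqrt n\le\rho\theta=10$,
\begin{equation}\label{eq:gap}
f_U(\bzero)-\min f_U\le3.
\end{equation}
Only the radial term is active where $\|\bx\|>\rho/2$. Consequently, if $\|\bx\|>3\rho/4$ and $\delta'\le\rho/8$, then
\begin{equation}\label{eq:outer}
\Bigl\langle\bv,\frac{\bx}{\|\bx\|}\Bigr\rangle\ge4\,\frac{\|\bx\|-\delta'}{\|\bx\|+\delta'}\ge2
\qquad(\bv\in\partial_{\delta'}f_U(\bx)).
\end{equation}

\begin{lemma}[Nonstationarity near the discovered subspace]\label{lem:inner}
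Let $\|\by\|\le\rho$ and $\delta'\ge0$. If
\[
\delta'+\theta\|(U\by)_{>T}\|<\Gamma/4,
\]
then $\dist(\bzero,\partial_{\delta'}f_U(\by))>\alpha$.
\end{lemma}
\begin{proof}
Put $\bz=U\by$ and $\tau=\|\bz_{>T}\|$. By \eqref{eq:h_bounds}, $h(\bz)\ge-\theta\tau-1/8$. Since $\Gamma\le1/36$, it follows that $h(\bz)-6\delta'\ge-1$.

Suppose $\bv\in\partial_{\delta'}f_U(\by)$ and $\|\bv\|\le\alpha$. The subdifferential rule for a maximum gives
\[
\bv=\beta\bv_0+(1-\beta)U^\top\bw,\qquad 0\le\beta\le1,
\]
where a term with zero coefficient is omitted. Here $\bw$ is a convex combination of slopes that maximize $h$ at points $U\by'$ with $\by'\in\ball_{\delta'}(\by)$. The vector $\bv_0$ is a convex combination of subgradients of $4\|\cdot\|$ at points of that ball where the radial term is active.

If $\ba$ maximizes $h$ at $U\by'$, then $\langle\ba,\bz\rangle-E(\ba)\ge h(U\by')-2\delta'\ge h(\bz)-4\delta'$. Averaging and using the convexity of $E$ gives
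\begin{equation}\label{eq:jensen}
\langle\bw,\bz\rangle-E(\bw)\ge h(\bz)-4\delta'.
\end{equation}
In particular, $\langle U^\top\bw,\by\rangle\ge-1$. If the radial term is active at $\by'$, the inner product of any of its subgradients there with $\by$ is at least
\[
4\|\by'\|-4\delta'\ge\rho+h(U\by')-4\delta'\ge\rho+h(\bz)-6\delta'\ge\rho-1.
\]
Thus $1=\alpha\rho\ge\langle\bv,\by\rangle\ge\beta\rho-1$, and so $\beta\le2\alpha$. Since $\alpha\le1/80$,
\[
\|\bw\|\le\frac{\alpha+4\beta}{1-\beta}\le\frac{9\alpha}{1-2\alpha}\le\theta.
\]
Also $\bw\in\RR^n_+$. Lemma~\ref{lem:cover} and \eqref{eq:jensen} now give $4\delta'+2\theta\tau\ge\Gamma$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: Scaling and parameter selection.}
Take $\alpha=4\epsilon/L$, so that $\theta=40\epsilon/L\le1/8$, and take $c_0=(40\cdot4620)^{-2}$. If $C_0$ is sufficiently large, then $T\ge\theta^{-2}$. Moreover,
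\begin{equation}\label{eq:Gamma}
k\le\frac{\log B}{4620},\qquad\text{and hence}\qquad \Gamma\ge\frac{1}{36\sqrt B}\ge\frac{240}{B}.
\end{equation}
Put $\kappa=\alpha\Lambda_r/3$ and define
\[
f(\bx)=\frac{L\kappa}{4}\,f_U\Bigl(\frac{\bx-\bc}{\kappa}\Bigr).
\]
This function is convex and $L$-Lipschitz. By \eqref{eq:gap}, its initial gap is at most $3L\kappa/4=\epsilon\Lambda_r\le\Delta$. It has a global minimizer within $\kappa\rho/4=\Lambda_r/12$ of $\bc$. Thus $f\in\mathcal C_\cX(L,\Delta,R;\bc)$, and this minimizer is interior.

We work from now on in the normalized coordinates $(\bx-\bc)/\kappa$. The objective is $f_U$, the accuracy is $\alpha$, the interior radius is at least $3\rho$, and the sampling radius is $\delta'=\delta/\kappa$. By \eqref{eq:B} and \eqref{eq:Gamma},
\begin{equation}\label{eq:radii}
\theta\delta'=\frac{30}{B}\le\frac\Gamma8\quad\text{for }D_\delta,
\qquad
\delta'=\frac{3}{4B}\le\frac\Gamma8\quad\text{for the Goldstein measures}.
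\end{equation}
In either case, $\delta'\le\rho/8$.

\medskip\noindent\textbf{Step 2: Oracle simulation.}
By adding unused calls, assume that a run which returns in time makes exactly $T$ queries $\bx_1,\ldots,\bx_T$. Denote its output by $\bx_{T+1}$. Simulate the algorithm by answering call $t$ with the function
\[
\bx\longmapsto\max\{h_t(U\bx),\ 4\|\bx\|-\rho\},
\]
which involves only $\bu_1,\ldots,\bu_t$. Say that $\bx_t$ is \emph{uninformed} if
\begin{equation}\label{eq:uninformed}
\|\bx_t\|>\rho\qquad\text{or}\qquad\|(U\bx_t)_{\ge t}\|\le\nu.
\end{equation}
Stop the simulation at the first point that is not uninformed. At an uninformed query, the response agrees with $f_U$ on a neighborhood. In the first case of \eqref{eq:uninformed}, both functions equal the radial term, and in the second case Lemma~\ref{lem:chain} applies. If all points are uninformed, the simulation is therefore an actual run on $f_U$.

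For a deterministic algorithm, choose $\bu_t$ after $\bx_t$ has been produced, orthogonally to $\bx_1,\ldots,\bx_t$ and $\bu_1,\ldots,\bu_{t-1}$. Choose the remaining rows orthogonally to all the points produced and all earlier rows. This is possible when $d\ge n+T+1=4T+1$, and it makes every point uninformed.

For a randomized algorithm, choose the orthonormal rows uniformly at random. Conditional on the algorithm's randomness and on $\bu_1,\ldots,\bu_{t-1}$, the point $\bx_t$ that the simulation would produce is fixed. Each $\bu_s$ with $s\ge t$ is then uniform on the unit sphere of a subspace of dimension at least $d-n$. If $\|\bx_t\|\le\rho$, the conditional expectation of $\|(U\bx_t)_{\ge t}\|^2$ is at most $n\rho^2/(d-n)$. By Markov's inequality, the probability that some point is not uninformed is at most
\[
\frac{(T+1)\,n\rho^2}{(d-n)\,\nu^2}.
\]
By \eqref{eq:Gamma}, the quantities $T$, $\rho$, and $1/\nu$ are bounded by fixed powers of $LB/\epsilon$. After increasing $C_0$, the displayed probability is at most $1/4$ under the hypothesis of (ii). Averaging gives a fixed $U$ for which the same bound holds over the algorithm's randomness.

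\medskip\noindent\textbf{Step 3: An uninformed output is not stationary.}
Let $\bx=\bx_{T+1}$ be feasible and uninformed. If $\|\bx\|>3\rho/4$, then \eqref{eq:outer} and Lemma~\ref{lem:normals}(ii) show that every vector in $\partial_{\delta'}f_U(\bx)+C(\bx)$ has norm at least $2>\alpha$. By Lemma~\ref{lem:normals}(i), the output fails the criterion.

If $\|\bx\|\le3\rho/4$, then $\|(U\bx)_{>T}\|\le\nu$, and $C(\bx)=\{\bzero\}$ by Lemma~\ref{lem:normals}(iii). Note that $\theta\nu<\Gamma/8$. For a Goldstein measure, \eqref{eq:radii} allows us to apply Lemma~\ref{lem:inner} at $\bx$ with radius $\delta'$. The output again fails by Lemma~\ref{lem:normals}(i).

For $D_\delta$, consider any $\by\in\ball_{\delta'}(\bx)$. The normal cone at $\by$ is trivial, $\|\by\|\le\rho$, and
\[
\theta\|(U\by)_{>T}\|\le\theta(\nu+\delta')<\Gamma/4.
\]
Lemma~\ref{lem:inner} at $\by$, with radius zero, gives $\dist(\bzero,\partial f_U(\by))>\alpha$. Thus the output is not near-stationary.
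\end{proof}

\begin{remark}[Star-shaped feasible sets]
The proof uses $\cX$ only through the interior ball and Lemma~\ref{lem:normals}. With limiting normal cones, part (ii) of that lemma holds for every closed set that is star-shaped with respect to $\ball_r(\bc)$ \cite[Proposition 2.8]{DY26c}. Hence Theorem~\ref{thm:lower} holds for $D_\delta$, $S_\delta$, and $\cR_\delta$ on this whole class. We claim the matching upper bound only for convex sets.
\end{remark}

\section{Further results for explicit inequality constraints}\label{sec:ineq}

Let $\cX=\{\bx\mid g(\bx)\le0\}$, where $g$ is known to the algorithm. Following \cite{GJ25}, a feasible point $\bx$ is a \emph{$(\delta,\epsilon,\eta)$-Goldstein KKT (GKKT) point} if some $\lambda\ge0$ satisfies
\[
\dist\bigl(\bzero,\partial_\delta f(\bx)+\lambda\partial_\delta g(\bx)\bigr)\le\epsilon,
\qquad
\max_{\by\in\ball_\delta(\bx)}|\lambda g(\by)|\le\eta.
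\]

\begin{assumption}\label{ass:g}
The function $g:\RR^d\to\RR$ is convex, $g(\bc)=-m<0$, and $\cX\subseteq\ball_R(\bc)$ with $R<\infty$. For some $L_g>0$ and $0<r\le m/(2L_g)$, the function $g$ is $L_g$-Lipschitz on $\{\bx\mid\dist(\bx,\cX)<2r\}$.
\end{assumption}

Every finite convex coercive function with a Slater point satisfies this assumption for suitable parameters. The assumption implies $g\le-m/2$ on $\ball_r(\bc)$.

\begin{theorem}[GKKT complexity under a convex constraint]\label{thm:gkkt}
Suppose Assumption~\ref{ass:g} holds, and let the objective range over $\mathcal C_\cX(L,\Delta,R;\bc)$.
\begin{enumerate}[(i)]
\item If $0<\epsilon\le L$, $0<\delta\le r$, and $\eta\ge2LL_gR\delta/m$, the algorithm of Theorem~\ref{thm:upper} returns a $(\delta,\epsilon,\eta)$-GKKT point.
\item Suppose $0<\epsilon\le L/640$, $0\le\eta\le r\epsilon$, and $\Lambda_r\epsilon/(L\delta)\ge C_0$. Under the respective dimension conditions of Theorem~\ref{thm:lower} at accuracy $2\epsilon$, deterministic and randomized algorithms need
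\[
\Omega\left(\frac{L^2}{\epsilon^2}\log^2\frac{\Lambda_r\epsilon}{L\delta}\right)
\]
calls to return a $(\delta,\epsilon,\eta)$-GKKT point.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Part (i).}
The proof of Theorem~\ref{thm:upper} gives $\bv\in\partial_\delta f(\hx)$ and $\bn\in N_\cX(\hx)$ with $\|\bv+\bn\|\le\epsilon$. In particular, $\|\bn\|\le2L$. By Slater's condition, $\bn=\lambda\bw$ with $\lambda\ge0$, $\bw\in\partial g(\hx)$, and $\lambda g(\hx)=0$. Convexity gives
\[
\lambda m\le\lambda\langle\bw,\hx-\bc\rangle\le2LR.
\]
Hence $|\lambda g|\le\lambda L_g\delta\le\eta$ on $\ball_\delta(\hx)$.

\textit{Part (ii).}
Use the objective of Theorem~\ref{thm:lower} for $\cR_\delta$ at accuracy $2\epsilon$. Doubling the accuracy parameter does not decrease $B$. It suffices to show that every GKKT point $\bx$ of this objective has $\cR_\delta(\bx)\le2\epsilon$. We use the multiplier estimates from the proof of \cite[Theorem 5.1]{DY26c}.

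If $\|\bx-\bc\|\le r$, then $g(\bx)\le-m/2$, so $\lambda L_g\le2\eta L_g/m\le\epsilon$. Therefore $\dist(\bzero,\partial_\delta f(\bx))\le2\epsilon$, as required.

Suppose instead that $\|\bx-\bc\|>r$. For $\by\in\ball_\delta(\bx)$ and $\bw\in\partial g(\by)$,
\[
\lambda\langle\bw,\bx-\bc\rangle\ge\lambda\bigl(g(\by)+m-L_g\delta\bigr)\ge-\eta.
\]
After rescaling, \eqref{eq:outer} shows that every vector in $\partial_\delta f(\bx)$ has a component of at least $L/2$ along $\bx-\bc$. The GKKT residual is then at least $L/2-\eta/r>\epsilon$, so this case cannot occur.
\end{proof}

In particular, fix $a>0$ and the parameters $L,\Delta,R,m,L_g,r$. For small $\epsilon$, $\delta\le\epsilon^{1+a}$, and $2LL_gR\delta/m\le\eta\le r\epsilon$, the GKKT complexity in high dimension is $\Theta(\epsilon^{-2}\log^2(1/\delta))$.

\section{Discussion and conclusion}\label{sec:discussion}

Under the hypotheses of Corollary~\ref{cor:optimal}(i), the dimension-free complexity of near-stationarity for Lipschitz convex objectives is $\Theta((L/\epsilon)^2\log^2(\Lambda/\delta))$. The three constrained Goldstein criteria have the same complexity at the small radii of Corollary~\ref{cor:optimal}(ii), although $S_\delta$ is in general incomparable pointwise with the other two \cite{DY26c}. In these regimes, randomization improves the dimension-free complexity by at most a constant factor. For nonconvex objectives, its advantage is exponential in the dimension.

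\paragraph{Implications for algorithms.}
At a fixed small slope tolerance, no bundle, level, or proximal method can have a dimension-free linear convergence rate in oracle calls for the error $\omega$ in Corollary~\ref{cor:moreau}(i). The optimal rate is $\exp(-\Theta(\epsilon\sqrt T/L))$. The lower bound also covers stochastic subgradient methods, since an exact oracle is a special case of a stochastic one. Two of the three logarithmic factors produced by recursive regularization are therefore unavoidable in the nonsmooth case, even without noise.

Three questions remain. The first is the exact Goldstein complexity for radii between roughly $\Lambda\epsilon/L$ and $\Lambda$, where convexification might make the problem easier than near-stationarity. The second is whether the squared logarithm can be attained with stochastic subgradients; Lemma~\ref{lem:cutting} needs exact cuts. The third is the joint dependence on $d$, $\epsilon$, and $\delta$ in dimensions below those of Theorem~\ref{thm:lower}.

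\appendix

\section{Proof of the cutting lemma}\label{app:cutting}

\begin{proof}[Proof of Lemma~\ref{lem:cutting}]
Write $\Phi=f+s\|\cdot-\bx\|$ and $\tau=1/(2+2\log K)\le1/2$. The procedure updates the triple $(\bz,P,b)$. Let $b_0$ be the initial value of $b$.

\medskip\noindent\textbf{Step 1: The procedure.}
Query $\bp=\proj_\cX(\bz)$ and obtain $\bv\in\partial f(\bp)$. Let $\be$ be a subgradient of $\|\cdot-\bx\|$ at $\bp$. Let $\bn$ be the unit vector along $\bz-\bp$, or $\bzero$ if $\bz=\bp$. Put
\[
\ba=\bv+s\be+2L\bn,\qquad w=\sqrt{\ba^\top P\ba},
\]
so that $\|\ba\|\le4L$. Then take the first of the following actions that applies.
\begin{enumerate}[(a)]
\item If $w\le\zeta$, stop. Return the point $\bx'$ with the smallest value of $\Phi$ among those queried by the procedure.
\item If $w\le12Lb$, put $\beta=\zeta/w<1$ and perform the \emph{shift}
\[
\bz\leftarrow\bz-\beta\frac{P\ba}{w},\qquad P\leftarrow(1-\beta^2)P,\qquad b^2\leftarrow(1-\beta^2)b^2.
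\]
\item Otherwise, perform the \emph{dilation}
\[
\bz\leftarrow\bz-\frac{\tau}{1+2\tau}\frac{P\ba}{w},\quad
P\leftarrow(1+\tau^2)\Bigl(P-\frac{2\tau}{1+2\tau}\frac{P\ba\ba^\top P}{w^2}\Bigr),\quad
b^2\leftarrow(1+\tau^2)b^2.
\]
\end{enumerate}
Both updates preserve positive definiteness. After either update, repeat with the new center.

\medskip\noindent\textbf{Step 2: Number of calls.}
The matrix $Q=P/b^2$ is unchanged by a shift. A dilation replaces it by a matrix
\[
Q^+\preceq Q-\tau\frac{Q\ba\ba^\top Q}{\ba^\top Q\ba}.
\]
Thus all eigenvalues of $Q$ except the largest, $\lambda_1(Q)$, remain at most $1$. For a unit vector $\bu$, the component of $Q^{1/2}\bu$ orthogonal to a top eigenvector therefore has norm at most $1$. If $\bu^\top Q\bu\ge9$, the sine of the angle between $Q^{1/2}\bu$ and that eigenvector is at most $1/3$.

At a dilation, $\ba^\top Q\ba>144L^2\ge9\|\ba\|^2$. Hence $\lambda_1(Q)>9$, and the angle estimate also applies to $\ba/\|\ba\|$. For every unit $\bu$ with $\bu^\top Q\bu\ge9$, the cosine between $Q^{1/2}\bu$ and $Q^{1/2}\ba$ has absolute value at least $8/9-1/9=7/9$. It follows that $\bu^\top Q^+\bu\le(1-\tau/2)\bu^\top Q\bu$. Therefore
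\[
\lambda_1(Q^+)\le\max\{9,(1-\tau/2)\lambda_1(Q)\}.
\]
If there are $N\ge1$ dilations, then $(1-\tau/2)^{N-1}K>9$. This gives
\[
N\le\frac{2\log K}{\tau}=\mathcal O(\log^2(2K)),\qquad N\tau^2\le1.
\]
Consequently $b^2\le3b_0^2$ throughout, and the dilations increase $b^2$ by at most $3b_0^2$ in total. Each shift decreases $b^2$ by $\zeta^2b^2/w^2\ge\zeta^2/(144L^2)$. Since $b^2$ stays positive, there are at most $576L^2b_0^2/\zeta^2$ shifts.

\medskip\noindent\textbf{Step 3: Correctness.}
Let $\hf$ be the final model. At each iteration, $\langle\bn,\by-\bp\rangle\le0$ for $\by\in\cX$. Also $\langle\ba,\bz-\bp\rangle\ge0$, since $\|\bv+s\be\|\le2L$. Hence
\[
\hf(\by)+s\|\by-\bx\|\ge\Phi(\bp)+\langle\ba,\by-\bp\rangle\ge\Phi(\bx')+\langle\ba,\by-\bz\rangle
\qquad(\by\in\cX).
\]
Suppose that $\by\in\cX\cap\mathcal E$ violates \eqref{eq:cutting}. Then $\langle\ba,\by-\bz\rangle<-\zeta$ at every iteration.

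We show by induction that $\by$ lies in every ellipsoid. Write $\by=\bz+P^{1/2}\bu$ with $\|\bu\|\le1$. Let $u_1$ be the coordinate of $\bu$ along the unit vector $P^{1/2}\ba/w$, and let $\bu_\perp$ be the orthogonal part. Then $-1\le u_1<-\zeta/w$. At a shift,
\[
\|\bu_\perp\|^2+(u_1+\beta)^2\le1-\beta^2.
\]
At a dilation, adding $2\tau(u_1^2+u_1)\le0$ to $\|\bu\|^2\le1$ gives
\[
\|\bu_\perp\|^2+(1+2\tau)\Bigl(u_1+\frac{\tau}{1+2\tau}\Bigr)^2\le1+\tau^2.
\]
These inequalities describe the two updated ellipsoids. At the final iteration, membership of $\by$ gives $\langle\ba,\by-\bz\rangle\ge-w\ge-\zeta$, a contradiction.
\end{proof}

\section{Estimates for the offset function}\label{app:offset}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
\textit{Part (i).}
For $J\ge0$, define
\[
G_J(u_1,\ldots,u_J)=\sum_{j=1}^J9^{-j}(u_1\cdots u_j)^2\qquad\text{on }[0,1]^J.
\]
This function takes values in $[0,1/8]$ and is nondecreasing in each variable. We show that it is convex.

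Fix an interior point and a direction with coordinates $u_l\xi_l$. Put $p_j=9^{-j}(u_1\cdots u_j)^2$ and $\sigma_j=\xi_1+\cdots+\xi_j$, with $\sigma_0=0$. The second derivative of $G_J$ in this direction is
\begin{equation}\label{eq:hessian}
4\sum_jp_j\sigma_j^2-2\sum_l\xi_l^2\sum_{j\ge l}p_j.
\end{equation}
Since $p_{j+1}\le p_j/9$, we have $\sum_{j\ge l}p_j\le\frac98p_l$. Writing $\xi_l=\sigma_l-\sigma_{l-1}$ and using the triangle inequality also gives
\[
\Bigl(\sum_lp_l\xi_l^2\Bigr)^{1/2}
\le\Bigl(\sum_lp_l\sigma_l^2\Bigr)^{1/2}+\Bigl(\sum_lp_l\sigma_{l-1}^2\Bigr)^{1/2}
\le\frac43\Bigl(\sum_lp_l\sigma_l^2\Bigr)^{1/2}.
\]
As $2\cdot\frac98\cdot\frac{16}9=4$, the expression \eqref{eq:hessian} is nonnegative. By continuity, $G_J$ is convex on the closed cube.

Now mark each index in $\{1,\ldots,n\}$ independently with probability $q$. Let $t_1<\cdots<t_J$ be the marked indices, put $t_0=0$, and define
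\[
u_l(\bw)=\Bigl(1-\sum_{t_{l-1}<i\le t_l}w_i\Bigr)_+.
\]
The probability that the first $j$ marks form a prescribed sequence ending at $t$ is $q^j(1-q)^{t-j}$. Comparison with \eqref{eq:Z} shows that
\[
E(\bw)=\mathbb E\,G_J\bigl(u_1(\bw),\ldots,u_J(\bw)\bigr).
\]
Each $u_l$ is convex on $\RR^n_+$ with values in $[0,1]$. Since $G_J$ is convex and nondecreasing, each composition is convex. Taking the expectation proves (i).

\medskip
\textit{Part (ii).}
Every coordinate of $\bw$ is at most $\theta\le1/8$. Scan the indices $1,\ldots,t-1$ in order, closing an interval as soon as its coordinates sum to at least $1/8$. This produces consecutive intervals $I_1,\ldots,I_N$, possibly with $N=0$, each with sum in $[1/8,1/4]$. The remaining indices before $t$ have sum less than $1/8$. Write $n_l$ for the number of indices in $I_l$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lengths}
\sum_{l=1}^N\frac1{n_l}\le64\sum_{l=1}^N\sum_{i\in I_l}w_i^2\le64\theta^2.
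\end{equation}

In \eqref{eq:Z}, retain only the sequences with $j=N+1$ and $t_l\in I_l$ for $l\le N$. There are $n_1\cdots n_N$ of them. For $l\le N$, the interval $(t_{l-1},t_l]$ lies in at most two of the intervals $I_1,\ldots,I_N$, so its sum is at most $1/2$. The last interval has sum at most $1/4+1/8+1/8=1/2$. Every squared factor in \eqref{eq:Z} is therefore at least $1/4$, and
\[
Z_t(\bw)\ge(1-q)^n\,\frac q{36}\prod_{l=1}^N\frac{qn_l}{36}.
\]
Use $1-q\ge\exp(-2q)$, the inequality $y\ge\exp(-1/y)$ for $y>0$, and \eqref{eq:lengths}. Since $qn=3k$ and $\theta^2/q=k$,
\[
Z_t(\bw)\ge\frac q{36}\exp\Bigl(-2qn-\frac{2304\,\theta^2}{q}\Bigr)
=\frac q{36}\exp(-2310k)=q\Gamma\ge\frac\Gamma T.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ18}
Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Advances in Neural Information Processing Systems 31 (2018)

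\bibitem{BR65}
Br{\o}ndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. Proc. Amer. Math. Soc. \textbf{16}, 605--611 (1965)

\bibitem{BK26}
Buzaglo, G., Kornowski, G.: Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787 (2026)

\bibitem{CDHS20}
Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. \textbf{184}, 71--120 (2020)

\bibitem{DD18}
Davis, D., Drusvyatskiy, D.: Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556 (2018)

\bibitem{DDLPY22}
Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S., Ye, G.: A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In: Advances in Neural Information Processing Systems 35 (2022)

\bibitem{DY26c}
Ding, Y., Yuan, Y.: Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739 (2026)

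\bibitem{DY26a}
Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)

\bibitem{Ekeland74}
Ekeland, I.: On the variational principle. J. Math. Anal. Appl. \textbf{47}, 324--353 (1974)

\bibitem{FSSSSW19}
Foster, D.J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., Woodworth, B.: The complexity of making the gradient small in stochastic convex optimization. In: Conference on Learning Theory (2019)

\bibitem{Goldstein}
Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. \textbf{13}, 14--22 (1977)

\bibitem{GJ25}
Grimmer, B., Jia, Z.: Goldstein stationarity in Lipschitz constrained optimization. Optim. Lett. \textbf{19} (2025)

\bibitem{KF21}
Kim, D., Fessler, J.A.: Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl. \textbf{188}, 192--219 (2021)

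\bibitem{K26a}
Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)

\bibitem{K26b}
Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026)

\bibitem{KS22}
Kornowski, G., Shamir, O.: On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346 (2022)

\bibitem{LOZ23}
Lan, G., Ouyang, Y., Zhang, Z.: Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139 (2023)

\bibitem{LCLL24}
Liu, Z., Chen, C., Luo, L., Low, B.K.H.: Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. In: International Conference on Machine Learning (2024)

\bibitem{NOR10}
Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. \textbf{35}, 52--78 (2010)

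\bibitem{NY83}
Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

\bibitem{Nesterov12}
Nesterov, Y.: How to make the gradients small. Optima \textbf{88}, 10--11 (2012)

\bibitem{RN23}
Rodomanov, A., Nesterov, Y.: Subgradient ellipsoid method for nonsmooth convex problems. Math. Program. \textbf{199}, 305--341 (2023)

\bibitem{Shor85}
Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer (1985)

\bibitem{ZLJSJ20}
Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: International Conference on Machine Learning (2020)

\end{thebibliography}

\end{document}
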